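\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Reaction-Diffusion Systems in Protein Networks Fit Arbitrary Data When Initial Values Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesized protein network is often tested by fitting its reaction-diffusion system to images of one protein, with the parameters and the initial values of the other proteins as unknowns. We prove that, without a priori bounds on the unknowns, this test cannot reject a connected reversible network in which two different species bind. For every such network and every choice of the measured species, the solutions approximate all nonnegative data in $L^2$. The single reaction $X+Y\rightleftharpoons Z$ already has this property, whereas a network without binding fits only a nowhere dense set of data. We then show that exact knowledge of the parameters does not remove the difficulty. For each space dimension, we construct one closed network of reversible binding reactions with detailed balance. Whatever its diffusivities and rate constants, one of its species uniformly approximates any positive continuous function of space and time when only the unmeasured initial values are adjusted. We apply the first result to a signaling network that regulates f-actin, in which arbitrary data for nine proteins can be fitted simultaneously.
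\end{abstract}

\section{Introduction}

A natural way to test a hypothesis about a protein network is to image one of the proteins and to adjust a reaction-diffusion model until it reproduces the images. The unknowns are the diffusivities, the rate constants and the initial concentration fields of the proteins that were not imaged. Yang and Tomlin \cite{YT} developed this procedure for any topology built from binding, dissociation and conversion reactions, and proposed using the outcome to validate or invalidate the network. This use presupposes that a wrong network will fail to fit. The presupposition is plausible. The data depend on space and time, the unknown functions depend on space only, and diffusion erases their fine structure. It is therefore important to know which data a given network is able to fit.

Three lines of work bear on this question. $(i)$ \emph{Identifiability} results decide whether exact data that were generated by a model determine its unknowns \cite{BCGY, Byrne}. They do not describe the set of data that the model can approximate. $(ii)$ \emph{Synthesis} results construct a gene circuit or a reaction system that generates a prescribed pattern or prescribed dynamics \cite{VG, Vak, Dack}. There the system is designed for the target, whereas the network in a hypothesis test is given. $(iii)$ \emph{Universal differential equations} are fixed equations whose solutions approximate every continuous function. The examples of Rubel \cite{Rubel} and, in several variables, of Buck \cite{Buck} are implicit equations and are not posed as initial value problems. Bournez and Pouly \cite{BP} constructed a universal polynomial initial value problem for functions of time and pointed out its consequences for model fitting. More recently, Cotler and Rubinfien \cite{CR} constructed a polynomial reaction-diffusion system that simulates any Turing machine from spatially homogeneous initial values. These last two results do not address spatial patterns. Moreover, all of the equations in $(iii)$ were built for the purpose, which leaves open whether the models that biologists write down are affected.

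In this article, we show that these models are affected, by proving two results. First, every connected reversible network in which two different species bind can fit all nonnegative data for any one of its species (Theorem \ref{thm1}). Three species are enough, and networks without binding reactions never have this property. Second, there is a network that fits all positive continuous data through its unknown initial values alone, for arbitrary fixed diffusivities and rate constants (Theorem \ref{thm2}). This gives a universal equation for functions of space and time, on bounded time intervals, that is globally well posed, quadratic, mass conserving and detailed balanced.

Both constructions use values that span many orders of magnitude. We do not claim that arbitrary data can be fitted within prescribed ranges such as those in \cite{YT}; this is false, as we explain in Section \ref{sec3}. The results show that the ability of a fit to reject a network comes from such ranges, and cannot come from the topology alone.

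\section{Data Fitting for an Arbitrary Network Topology}

Let $\Omega\subset\mathbb R^\eta$, $\eta\ge1$, be a bounded connected open set with smooth boundary, and let $Q=\Omega\times(0,T)$. A \emph{network} consists of species $1,\cdots,N$, each with a positive integer size, and finitely many reversible reactions
\[
X+Y\rightleftharpoons Z\quad\mbox{(binding)},\qquad X\rightleftharpoons Y\quad\mbox{(conversion)}
\]
that preserve the total size. A binding is \emph{heteromeric} if $X\ne Y$. The network is \emph{connected} if its species form a connected graph when those that share a reaction are joined. With mass-action kinetics, the concentrations solve
\begin{equation}\label{main}
\partial_tu_i-d_i\Delta u_i=r_i(u,k)\ \mbox{ in }Q,\qquad \partial_\nu u_i=0\ \mbox{ on }\partial\Omega\times(0,T),\qquad u_i(\cdot,0)=u_i^0 .
\end{equation}
The diffusivities $d$ and rate constants $k$ are positive numbers, and the initial values are positive bounded functions. These are the reversible networks in the class of \cite{YT}, and \eqref{main} has a unique nonnegative bounded solution for every $T$ (\cite[Theorem 1]{YT}, based on \cite{Pierre}). We also write $[X]$ for the concentration of $X$. Every diffusing component in this article satisfies the Neumann condition, and $e^{t\Delta}$ is the Neumann heat semigroup.

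Suppose that species $1$ is measured, so that $u_1^0$ is given and $I=(u_2^0,\cdots,u_N^0)$ is unknown. For data $c$, the identification problem is to minimize
\[
J(\theta)=\frac12\int_Q|u_1[\theta]-c|^2\,dxdt
\]
over $\theta=(d,k,I)$. Let $\mathcal M$ be the closure in $L^2(Q)$ of the set of all $u_1[\theta]$. Then $\inf J=0$ exactly when $c\in\mathcal M$, and only data outside $\mathcal M$ can invalidate the network. We denote the cone of nonnegative functions in $L^p(Q)$ by $L^p_+(Q)$.

\begin{definition}
A species is \emph{universal} in a network if the following holds for every $p\in[2,\infty)$ and every prescribed diffusivity and initial value of that species. As the rate constants and the remaining diffusivities and initial values vary, its concentration ranges over a dense subset of $L^p_+(Q)$.
\end{definition}

\subsection{Storing data in an initial value}

We first record a perturbation lemma, which allows us to work with immobile species and with some reactions switched off.

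\begin{lemma}\label{lem1}
Let $u$ be a bounded solution on $[0,T]$ of $\partial_tu_i-d_i\Delta u_i=f_i(u)$, $i=1,\cdots,N$, where $f$ is a polynomial map and $d_i\ge0$. Assume that $u_i^0\in C(\bar\Omega)$ whenever $d_i=0$. Replace each vanishing $d_i$ by a number in $(0,\epsilon]$, and add to finitely many coefficients of $f$ constants, or functions of $(x,t)$, that are bounded by $\epsilon$. For small $\epsilon$, the solution with the same initial value exists on $[0,T]$, and it tends to $u$ uniformly as $\epsilon\to0$.
\end{lemma}

\begin{proof}
For $t>0$ the diffusing components of $u$ are continuous on $\bar\Omega$. At each $x$, the other components solve an ODE driven by the diffusing ones, so they are continuous in $x$ by Gronwall's inequality and dominated convergence. Insert $u$ into the Duhamel formula of the perturbed system. The defect is $O(\epsilon)$ plus, when $d_i=0$, a term bounded by
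\[
\sup_{s\le\epsilon T}\|(e^{s\Delta}-1)u_i^0\|_\infty+\int_0^T\sup_{s\le\epsilon T}\|(e^{s\Delta}-1)f_i(u(\cdot,t))\|_\infty\,dt .
\]
This tends to zero because $e^{s\Delta}$ is a strongly continuous contraction semigroup on $C(\bar\Omega)$. Cut off the nonlinearity outside a neighborhood of the range of $u$. Gronwall's inequality then gives uniform convergence, so the cutoff is inactive for small $\epsilon$.
\end{proof}

Let $\mathcal C$ be the set of smooth positive functions on $\bar\Omega\times[0,\infty)$ that equal $1$ outside a compact subset of $\Omega\times[0,T+1)$. The pairs $(c|_Q,c(\cdot,0))$ with $c\in\mathcal C$ are dense in $L_+^p(Q)\times L^p_+(\Omega)$. It therefore suffices to fit $c\in\mathcal C$ with an error controlled by the mismatch of the initial values.

A protein that binds rapidly to an immobile partner obeys, approximately, an equation $\rho(x)\partial_ta=d\Delta a$, where $\rho$ is set by the local amount of the partner \cite{WK}. It is also known from homogenization that fine structure in coefficients produces memory effects \cite{Tartar}. We use a particular fine structure that stores the entire future of the data. For $d>0$ and $0<\delta\le1$, let
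\begin{equation}\label{psi}
\psi(x)=-\delta\log|\cos(x_1/\delta)|\in[0,\infty],\qquad
\rho(x)=\frac d\delta\exp\Big(\frac2\delta\min\{\psi(x),T+1\}\Big).
\end{equation}
The profile of $\psi$ is a row of the `grim reaper' curves of curve shortening flow. The function $\rho$ is continuous, $\delta\rho\ge d$, and direct differentiation gives
\begin{equation}\label{reaper}
d\Delta\psi=\rho,\qquad d(1+|\nabla\psi|^2)=\delta\rho\qquad\mbox{on }\{\psi<T+1\}.
\end{equation}
These identities make $c(x,t+\psi(x))$ an approximate solution for \emph{every} $c\in\mathcal C$, while $\psi$ is small on most of $\Omega$.

\begin{lemma}\label{lem2}
Let $c\in\mathcal C$, $a^0\in L^\infty(\Omega)$, $p\in[2,\infty)$, and let $\gamma\in C(\bar\Omega)$ satisfy $\gamma\ge1/\delta$. The solution of
\begin{equation}\label{lin}
\partial_ta-d\Delta a=\gamma\rho\,(v-a),\qquad \partial_tv=\gamma(a-v),\qquad a(\cdot,0)=a^0,\quad v(x,0)=c(x,\psi(x)),
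\end{equation}
where $c(x,\infty):=1$, satisfies
\[
\sup_{0\le t\le T}\|a(\cdot,t)-c(\cdot,t)\|_{L^p(\Omega)}\le\|a^0-c(\cdot,0)\|_{L^p(\Omega)}+C\delta .
\]
The constant $C$ depends only on $c$, $d$, $p$, $T$ and $\Omega$.
\end{lemma}

\begin{proof}
Let $U(x,t)=c(x,t+\psi(x))$ and $V=U-U_t/\gamma$. Since $U=1$ near $\partial\Omega$ and near $\{\psi\ge T+1\}$, the function $U$ is smooth and satisfies the Neumann condition. On $\{\psi<T+1\}$, the first identity in \eqref{reaper} gives
\[
d\Delta U-\rho U_t=d\big(|\nabla\psi|^2c_{tt}+2\nabla\psi\cdot\nabla c_t+\Delta c\big),
\]
with the derivatives of $c$ evaluated at $(x,t+\psi(x))$. Elsewhere the left side is zero. By the second identity and $\delta\rho\ge d$, there is a constant $K=K(c,d)$ with $|U_t|\le K$ and
\begin{align*}
|U_t-d\Delta U-\gamma\rho(V-U)|&=|U_t-d\Delta U+\rho U_t|\le K\delta\rho,\\
|V_t-\gamma(U-V)|&=|U_{tt}|/\gamma\le K\delta .
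\end{align*}
The functions $E_1=2K\delta(1+t)$ and $E_2=E_1-K\delta/\gamma$ satisfy
\[
\partial_tE_1-d\Delta E_1-\gamma\rho(E_2-E_1)\ge K\delta\rho,\qquad \partial_tE_2-\gamma(E_1-E_2)=K\delta,
\]
and $E_2\ge K\delta\ge|V-U|$. Let $(\hat a,\hat v)$ solve \eqref{lin} with $a^0$ replaced by $U(\cdot,0)$. The system is cooperative, so comparing $\pm(\hat a-U,\hat v-V)$ with $(E_1,E_2)$ yields $|\hat a-U|\le2K\delta(1+T)$.

Next, $|U-c|\le\|c_t\|_\infty\psi$, and $\|\psi\|_{L^p(\Omega)}\le C\delta$ because $\log|\cos|$ is periodic and locally in $L^p$. Finally, the differences $\tilde a=a-\hat a$ and $\tilde v=v-\hat v$ satisfy
\[
\frac1p\frac d{dt}\int_\Omega|\tilde a|^p+\rho|\tilde v|^p\,dx\le-\int_\Omega\gamma\rho\,(\tilde a-\tilde v)\big(|\tilde a|^{p-2}\tilde a-|\tilde v|^{p-2}\tilde v\big)\,dx\le0 .
\]
Since $\tilde v(\cdot,0)=0$, we have $\|\tilde a(\cdot,t)\|_{L^p}\le\|a^0-U(\cdot,0)\|_{L^p}$. The triangle inequality completes the proof.
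\end{proof}

\subsection{The universality of networks with a binding reaction}

We now realize \eqref{lin} by one binding reaction and transmit its output through the network.

\begin{theorem}\label{thm1}
Consider a connected network.
\begin{enumerate}[(I)]
\item If it contains a heteromeric binding, then every species is universal. In particular, $\inf_\theta J(\theta)=0$ for every $c\in L^2_+(Q)$, whichever species is measured.
\item If it contains no binding, then $\mathcal M$ is nowhere dense in $L^2_+(Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (I) in three steps.

\emph{Step 1: each species of a single heteromeric binding is universal.} Call this species $A$ and let $d$ be its diffusivity. The reaction has one of the forms $A+B\rightleftharpoons S$ and $S+B\rightleftharpoons A$, with three distinct species. Let its binding constant be $1/L$ and its dissociation constant be $k^-$, and write $[B]=Lb$. Given $c\in\mathcal C$ and $\delta$, choose $[S](x,0)=\rho(x)c(x,\psi(x))$ and
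\[
\begin{array}{llll}
\gamma=1/\delta,& k^-=\gamma,& b(\cdot,0)=\gamma\rho&\quad\mbox{for }A+B\rightleftharpoons S,\\[3pt]
\gamma=\|\rho\|_\infty/(\delta\rho),\ & k^-=\gamma\rho,\ & b(\cdot,0)=\gamma&\quad\mbox{for }S+B\rightleftharpoons A.
\end{array}
\]
In both cases $k^-$ is a constant and $\gamma\ge1/\delta$. In the variables $([A],[S],b)$, the number $L$ appears only as a factor $1/L$ in the reaction term of $b$. If we put $1/L=d_B=d_S=0$, then $b$ does not depend on time and $([A],[S]/\rho)$ solves \eqref{lin}. We choose $\delta$ small by Lemma \ref{lem2}. We then choose $1/L$, $d_B$ and $d_S$ small and positive by Lemma \ref{lem1}.

\emph{Step 2: universality passes through a reaction with two species.} Suppose that $B$ is universal in a network $\mathcal N'$ that does not contain $A$. Add a reaction $\alpha A\rightleftharpoons\beta B$, where $(\alpha,\beta)$ is $(1,1)$, $(2,1)$ or $(1,2)$. Given $c\in\mathcal C$, choose $\kappa$ so large that
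\[
g:=c^\alpha+\frac{c_t-d_A\Delta c}{\alpha\kappa}>0 .
\]
By universality in $L^{\beta p}$, there is a solution $u'$ for $\mathcal N'$ with $\|(u'_B)^\beta-g\|_{L^p(Q)}$ as small as we wish. Multiply the initial values in $\mathcal N'$ by $L$ and divide its binding constants by $L$. Give the new reaction the forward constant $\kappa$ and the backward constant $\kappa L^{-\beta}$. When the concentrations in $\mathcal N'$ are measured in units of $L$, their equations are unchanged, except that the new reaction enters that of $B$ with a factor $1/L$. By Lemma \ref{lem1}, as $L\to\infty$, $[A]$ tends uniformly to the nonnegative bounded solution of
\[
\partial_ta-d_A\Delta a=\alpha\kappa\big((u'_B)^\beta-a^\alpha\big),\qquad a(\cdot,0)=u_A^0 .
\]
The function $c$ solves this equation with $g$ in place of $(u'_B)^\beta$. Since $s^\alpha$ is increasing for $s\ge0$, testing the difference with $|a-c|^{p-2}(a-c)$ gives
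\[
\|a(\cdot,t)-c(\cdot,t)\|_{L^p}\le\|u_A^0-c(\cdot,0)\|_{L^p}+\alpha\kappa\int_0^T\|(u_B')^\beta-g\|_{L^p(\Omega)}\,ds .
\]
Hence $A$ is universal in the enlarged network.

\emph{Step 3: the general network.} Given a species $A_0$, take a shortest path $A_0,\cdots,A_l$ to a species $A_l$ that occurs in a heteromeric binding. None of $A_0,\cdots,A_{l-1}$ occurs in such a binding. Thus these species are distinct from the two partners of $A_l$, and each link of the path is a reaction of the type in Step 2. By Steps 1 and 2, $A_0$ is universal in the subnetwork formed by the binding and the links. Give all other species diffusivity $1$ and initial value $1$, and all other reactions small positive rate constants. Lemma \ref{lem1} shows that $A_0$ is universal in the whole network.

To prove (II), write $\bar c(t)=\int_\Omega c(x,t)\,dx$ and $h=T/(N+1)$. Let $\mathcal G(c)$ be the Gram determinant in $L^2(0,h)$ of the functions $\bar c(\cdot+jh)$, $j=0,\cdots,N$. Without binding, $\bar u'=K\bar u$ for a constant $N\times N$ matrix $K$. The Cayley--Hamilton theorem for $e^{hK}$ gives $\mathcal G(u_1)=0$, so $\mathcal G=0$ on $\mathcal M$ by continuity. Choose $c^*\in L^2_+(Q)$ with $\mathcal G(c^*)\ne0$. For any $c\in L^2_+(Q)$, the polynomial $s\mapsto\mathcal G(c+sc^*)$ has the leading coefficient $\mathcal G(c^*)$. Hence $c+sc^*\notin\mathcal M$ for all small $s>0$.
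\end{proof}

Theorem \ref{thm1} is a complete dichotomy for networks in which no species binds to itself. The only networks that it leaves undecided are those in which every binding has the form $2X\rightleftharpoons Y$.

The proof also shows that the following safeguards do not help in case (I).

\emph{Several measured species.} Suppose that the measured species lie, one in each, in connected subnetworks that have no species in common and each contain a heteromeric binding. Then all of their data can be fitted simultaneously. Indeed, the subnetworks decouple when the other reactions are switched off, and Lemma \ref{lem1} applies.

\emph{Repeated experiments.} One pair $(d,k)$ fits any finite number of data sets to a given accuracy, with only $I$ depending on the data set. This is because \eqref{psi} does not involve $c$, and each successive choice of $\delta$, $\kappa$, $L$ or a small parameter only has to pass a threshold.

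\emph{Thermodynamic constraints.} The reactions of the subnetwork in Step 3 have linearly independent stoichiometric vectors. Taking logarithms shows that some positive state $u^*$ balances each of them. The remaining small rate constants can be chosen in the ratios that balance $u^*$. Thus (I) remains true when $k$ is required to satisfy detailed balance.

\emph{Statistical testing.} Suppose that the data are observed in Gaussian white noise of intensity $\sigma>0$. The laws with means $c$ and $c'$ differ in total variation by at most $\|c-c'\|_{L^2(Q)}/\sigma$. Hence a test that rejects the network with probability at most $\alpha$ for every $\theta$ does so with probability at most $\alpha$ for every mean $c\in L^2_+(Q)$. This is an impossibility of the type found by Bahadur and Savage \cite{BS}.

\section{Data fitting with known parameters}\label{sec3}

Theorem \ref{thm1} uses very small diffusivities, which preserve the fine structure of the initial values. One may therefore hope that independent measurements of $d$ and $k$ always make a network testable. We now construct a network for which they do not. We first describe a class of signal processing circuits that binding reactions can imitate at any parameter values, and then exhibit a circuit that generates all data.

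\subsection{Circuits and their protein networks}

A \emph{circuit} has nodes $1,\cdots,n$, and node $j$ reads a fixed set $\Pi_j\subset\{1,\cdots,j-1\}$. Node $j$ carries a signal $y_j\in C(\bar Q)$, and its inputs are
\[
f_j=a_{j0}+\sum_{i\in\Pi_j}a_{ji}y_i,\qquad g_j=b_{j0}+\sum_{i\in\Pi_j}b_{ji}y_i .
\]
Each node is of one of two types, and the last node is a filter:
\begin{subequations}
\begin{align}
&\partial_ty_j-d_j\Delta y_j=\mu_j(f_j-y_j)&&\mbox{(filter)},\label{filter}\\
&y_j=(f_j-g_j)^+&&\mbox{(rectifier)}.
\end{align}
\end{subequations}
A \emph{setting} of the circuit is a choice of constant weights $a_{ji},b_{ji}\ge0$ and, for each filter, of a gain $\mu_j>0$ and a positive initial value in $C(\bar\Omega)$. We will use two standard properties of a filter with fixed diffusivity and gain.
\begin{enumerate}[(F1)]
\item If the input and the initial value change by at most $\epsilon$ in the supremum norm, then so does the output.
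\item For a fixed initial value, inputs that converge weak-$*$ in $L^\infty(Q)$ give outputs that converge uniformly.
\end{enumerate}
The first is the maximum principle. The second holds because solutions with zero initial value and uniformly bounded inputs are bounded in a H\"older space \cite{LSU}.

The \emph{network of the circuit} has a species $Y_j$ for each node and a second species $\hat Y_j$ for each rectifier. We call these the \emph{signal species} of node $j$. The reactions are
\begin{subequations}\label{net}
\begin{align}
Y_i+R&\rightleftharpoons Y&&\mbox{for each signal species $Y$ of node $j$ and each }i\in\Pi_j,\label{ra}\\
Y+R&\rightleftharpoons R'&&\mbox{for each signal species }Y,\label{rb}\\
Y_j+\hat Y_j&\rightleftharpoons R&&\mbox{for each rectifier }j,\label{rc}\\
R+Z&\rightleftharpoons X&&\mbox{for each auxiliary species }R.\label{rd}
\end{align}
\end{subequations}
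Every occurrence of $R$ or $R'$ in \eqref{ra}--\eqref{rc} stands for a new species, called \emph{auxiliary}. Each reaction \eqref{rd} has its own new species $Z$ and $X$. We give size $j$ to the signal species of node $j$, and size $1$ to each $R$ in \eqref{rb} and to each $Z$. The reactions then determine positive sizes for all other species.

Each reaction \eqref{rd} has a species of its own, and each of the other reactions has one once the reactions \eqref{rd} are removed. The stoichiometric vectors are therefore linearly independent, and the network satisfies detailed balance for all rate constants.

The use of \eqref{rc} to compute a positive part is familiar in chemical computation \cite{Vasic}. The use of abundant species to imitate an open system within a closed one is also well known; see, for example, \cite{REA}. What we need is that every setting can be selected through initial values alone.

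\begin{proposition}\label{prop}
Give the network of a circuit arbitrary positive diffusivities and rate constants. Let $d_j$ be the diffusivity of $Y_j$, and let $\mu_*$ be the sum of all rate constants. For every setting whose gains exceed $\mu_*$ and every $\epsilon>0$, there are positive continuous initial values for the network such that $[Y_n](\cdot,0)=y_n(\cdot,0)$ and $|[Y_n]-y_n|\le\epsilon$ on $\bar Q$.
\end{proposition}

We prove the proposition in Appendix \ref{app}.

\subsection{A universal network}

\begin{theorem}\label{thm2}
For each $\eta\ge1$ there is a network of heteromeric binding reactions, detailed balanced for all rate constants, with the following property. Let $\Omega\subset\mathbb R^\eta$, $T$, $d$ and $k$ be arbitrary, and let $u_1^0\in C(\bar\Omega)$ be positive. For every nonnegative $c\in C(\bar Q)$ with $c(\cdot,0)=u_1^0$ and every $\epsilon>0$, there are positive initial values $I\in C(\bar\Omega)^{N-1}$ such that
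\[
\max_{\bar Q}\big|u_1[d,k,I]-c\big|\le\epsilon .
\]
\end{theorem}

In particular, all diffusivities and rate constants may equal $1$. The network is that of the following circuit, in which $m=2\eta+2$ and $\tau,r,\beta>0$ belong to the setting.
\begin{enumerate}
\item There are filters $h_1,\cdots,h_m$ and $w_0,\cdots,w_m$, each with the constant input $1$.
\item For $i=0,\cdots,m$, two rectifiers form the difference
\[
s_i=\big((w_i-1)/\tau\big)^+-\big((w_i-1)/\tau-1\big)^+\in[0,1].
\]
\item For $i=1,\cdots,m$, two rectifiers form the sum $\sigma_i=(s_i-s_0)^++(s_0-s_i)^+$.
\item There are filters $z_1,\cdots,z_m$ with the inputs $3\sigma_1,\cdots,3\sigma_m$.
\item The rectifiers $(h_i-z_i)^+$ and $(z_i-h_i)^+$ feed one more rectifier, whose signal is $\chi(h-z)$, where $\chi(\zeta)=(r-\sum_i|\zeta_i|)^+$.
\item The last filter has the input $\beta\chi(h-z)$. Its species is the measured one.
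\end{enumerate}
The circuit has $18\eta+23$ nodes and works like a scanning display. The signals $h$ label the points of $\Omega$. The signals $z$ are nearly constant in space and act as a moving pointer. The measured species is produced at the points whose label is close to the pointer.

The first lemma provides the labels. Its proof is the general position argument of embedding theory (compare \cite{SYC}).

\begin{lemma}\label{lem3}
For any diffusivities and a common gain of $h_1,\cdots,h_m$, there are continuous initial values such that $h$ takes values in $[1/2,3/2]^m$ and $h(\cdot,t)$ is injective on $\bar\Omega$ for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
Denote the diffusivities by $d_i$ and the gain by $\mu$. The initial value $1+\varphi_i$ gives $h_i=1+e^{-\mu t}e^{d_it\Delta}\varphi_i$. Let
\[
D_j=\{(x,x',t)\in\bar\Omega^2\times[0,T]:|x-x'|\ge1/j\},\qquad
H_{x,x',t}\,\varphi=\big(e^{d_it\Delta}\varphi_i(x)-e^{d_it\Delta}\varphi_i(x')\big)_{i=1}^m .
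\]
Since $D_j$ is compact, the set $O_j$ of those $\varphi\in C(\bar\Omega)^m$ for which $H_{x,x',t}\,\varphi\ne0$ throughout $D_j$ is open.

The Neumann eigenfunctions span a dense subspace of $C(\bar\Omega)$. Hence the span $E$ of sufficiently many of them separates all pairs with $|x-x'|\ge1/j$. The heat semigroup is invertible on $E$, so $H_{x,x',t}:E^m\to\mathbb R^m$ is onto at each point of $D_j$. Its kernel has codimension $m$ and depends smoothly on $2\eta+1<m$ parameters. The union of the kernels is therefore a null set in $E^m$, and $O_j$ is dense. By Baire's theorem, some $\varphi$ lies in every $O_j$. A small multiple of this $\varphi$ has the required properties.
\end{proof}

The second lemma shows that arbitrary binary signals can be stored in initial values in spite of diffusion. We use a theorem of Burq and Moyano \cite[Theorem 1]{BM}. For every $\omega>0$ there is $C$ such that $\|\phi\|_{L^2(\Omega)}\le Ce^{C\sqrt\lambda}\|\phi\|_{L^1(E)}$ whenever $\phi$ is a Neumann eigenfunction with $-\Delta\phi=\lambda\phi$ and $E\subset\Omega$ has measure at least $\omega$. The ratio $\|\phi\|_\infty/\|\phi\|_{L^2}$ grows at most polynomially in $\lambda$, so, with a larger $C$,
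\begin{equation}\label{spec}
\|\phi\|_\infty\le Ce^{C\sqrt\lambda}\sup_E|\phi| .
\end{equation}

\begin{lemma}\label{lem4}
Let $\sigma_1^*,\cdots,\sigma_m^*:[0,T]\to\{0,1\}$ be step functions. For any diffusivities and a common gain of $w_0,\cdots,w_m$, one can choose positive continuous initial values and $\tau>0$ such that $\sigma_i(x,t)=\sigma^*_i(t)$ for all $i$ outside a subset of $Q$ of arbitrarily small measure.
\end{lemma}

\begin{proof}
Again denote the diffusivities by $d_i$ and the gain by $\mu$, and let $d_*=\min_id_i$. Choose $0=t_0<\cdots<t_q=T$ such that $\sigma_i^*$ has a constant value $\sigma_{il}$ on $(t_{l-1},t_l)$, and set $\sigma_{0l}=0$. Take eigenfunctions $\phi_1,\cdots,\phi_q$ with $\|\phi_l\|_\infty=1$, whose eigenvalues satisfy $\lambda_l\ge2\lambda_{l+1}$, with $\lambda_q$ large. Define affine functions by
\begin{equation}\label{ell}
\ell_1(t)=-\lambda_1t,\qquad \ell_{l+1}(t)-\ell_l(t)=(\lambda_l-\lambda_{l+1})(t-t_l).
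\end{equation}
Then $\ell_l'=-\lambda_l$ and $\ell_l\le0$ on $[0,T]$. Hence
\[
w_i=1+\frac{e^{-\mu t}}{2q}\sum_{l=1}^q(-1)^{\sigma_{il}}e^{d_i\ell_l(t)}\phi_l(x)\ge\frac12
\]
solves \eqref{filter} with the input $1$.

Fix a small $\omega>0$, and let $t\in[t_{l-1}+\omega,t_l-\omega]$. By \eqref{ell}, $\ell_{l'}(t)\le\ell_l(t)-\omega\lambda_l/2$ for all $l'\ne l$. Thus $w_i-1$ is nonzero and has the sign of $(-1)^{\sigma_{il}}\phi_l$ outside
\[
E_l=\{x\in\Omega:|\phi_l(x)|\le qe^{-d_*\omega\lambda_l/2}\}.
\]
If $|E_l|\ge\omega$, then \eqref{spec} gives $1\le Cq\exp(C\sqrt{\lambda_l}-d_*\omega\lambda_l/2)$, which is false when $\lambda_q$ is large. So $|E_l|<\omega$ for all $l$.

Finally, choose $\tau$ so small that the set where $0<w_i-1<\tau$ for some $i$ has measure less than $\omega$. Outside a subset of $Q$ of measure at most $(2q|\Omega|+T+1)\omega$, every $s_i$ is $0$ or $1$, and $s_i\ne s_0$ exactly when $\sigma_i^*(t)=1$.
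\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Proposition \ref{prop}, it suffices to find a setting, with gains above $\mu_*$, whose output starts from $u_1^0$ and is uniformly close to $c$. Smooth positive functions that satisfy the Neumann condition approximate $c$ uniformly. By (F1), we may therefore assume that $c$ is such a function and that the last filter starts from $c(\cdot,0)$. We fix $h$ by Lemma \ref{lem3} and determine the rest of the setting from the output backward.

\emph{Step 1: the required input.} Choose the gain $\mu>\mu_*$ of the last filter so large that
\[
f=c+(c_t-d_n\Delta c)/\mu>0 .
\]
The input $f$ produces exactly $c$. The map $(x,t)\mapsto(h(x,t),t)$ is a homeomorphism of $\bar Q$ onto its image. By Tietze's theorem, $f(x,t)=G(h(x,t),t)$ for a positive continuous function $G$ on $[0,2]^m\times[0,T]$. For small $r<1/2$, $f$ is uniformly close to
\[
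\Big(\int_{\mathbb R^m}\chi\Big)^{-1}\int_{[0,2]^m}G(\zeta,t)\,\chi(h(x,t)-\zeta)\,d\zeta .
\]
It is thus uniformly close to a Riemann sum
\begin{equation}\label{sum}
\sum_{l=1}^{l_*}\beta_l(t)\,\chi(h(x,t)-\zeta_l)
\end{equation}
with $\zeta_l\in(0,2)^m$ and continuous $\beta_l\ge0$. By (F1), the input \eqref{sum} gives an output as close to $c$ as we wish.

\emph{Step 2: the path of the pointer.} We use the chattering construction of optimal control \cite{Warga}. Choose $\beta>\max_t\sum_l\beta_l(t)$ and $\zeta_0=(2,\cdots,2)$, so that $\chi(h-\zeta_0)=0$. Divide $[0,T]$ into short intervals. Let the step function $\zeta(t)$ equal $\zeta_l$ on the fraction $\beta_l/\beta$ of each interval, with $\beta_l$ evaluated at the left endpoint, and let it equal $\zeta_0$ on the remainder. As the intervals shrink, $\beta\chi(h(x,t)-\zeta(t))$ converges weak-$*$ to \eqref{sum}. We fix a fine division and then mollify $\zeta$. Applying (F2) twice, we obtain a smooth curve $z^*:[0,T]\to(0,3)^m$ for which the input $\beta\chi(h-z^*)$ gives an output as close to $c$ as we wish. Since $\chi$ is Lipschitz, by (F1) it remains to make $z$ uniformly close to $z^*$.

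\emph{Step 3: driving the pointer.} Give the filters $z_i$ the constant initial values $z_i^*(0)$ and a gain $\mu'>\mu_*$ so large that $z_i^*+\dot z_i^*/\mu'$ takes values in $(0,3)$. With this function as its input, the $i$th filter would produce $z_i^*$, whatever its diffusivity. By chattering, this input is a weak-$*$ limit of functions $3\sigma_i^*$, where the $\sigma_i^*$ are step functions with values in $\{0,1\}$. We fix the $\sigma_i^*$ so that, by (F2), the resulting outputs are close to $z_i^*$. Lemma \ref{lem4} gives settings for which the bounded functions $\sigma_i$ converge in measure to $\sigma_i^*$. One more application of (F2) makes $z$ as close to $z^*$ as required.
\end{proof}

Neither theorem can dispense with large values. If $k$ and $I$ are both bounded above, the maximum principle bounds all solutions by a common constant on a common interval $[0,t_*]$, for every $d$. Then $\int_\Omega u_1\,dx$ has a fixed Lipschitz constant on this interval, and the data that can be fitted form a nowhere dense set. Thus the initial values in Theorem \ref{thm2} must be unbounded. The two theorems also cannot be merged into one statement for all networks and all parameters: for the single reaction $X+Y\rightleftharpoons Z$ with a fixed dissociation constant $k^-$, the function $e^{k^-t}\int_\Omega[Z]\,dx$ is nondecreasing.

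\section{Example: the signaling network of f-actin}

The model of EphA2 signaling in \cite{YT} has $33$ species and $48$ rate constants. The measured species is f-actin, $u_{33}$, whose diffusivity is fixed at a very small value. The fitted model reproduces an observed contraction of the f-actin distribution, and this was interpreted as support for the network.

The proof of Theorem \ref{thm1} applies to this model. The sizes of the species play no role in it, since Lemma \ref{lem1} supplies existence on $[0,T]$. The prescribed ligand field enters only through a reaction whose rate constants we make small, which Lemma \ref{lem1} also allows. The model contains the following nine reactions, in the numbering of \cite{YT}; the prefix $p$ denotes a phosphorylated form.
\begin{center}
\begin{tabular}{lll}
\hline
measured species & binding partner & complex\\
\hline
f-actin ($u_{33}$) & Cofilin ($u_{18}$) & $u_{30}$\\
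$p$EphA2/Ephrin-A1 ($u_{21}$) & Rho ($u_2$) & $u_{31}$\\
$p$Rho ($u_3$) & ROCK ($u_6$) & $u_{27}$\\
$p$Rac1 ($u_5$) & WAVE2 ($u_{12}$) & $u_{25}$\\
$p$ROCK ($u_7$) & LIMK ($u_{16}$) & $u_{28}$\\
$p$U ($u_9$) & ARHGAP22 ($u_{10}$) & $u_{23}$\\
$p$ARHGAP22 ($u_{11}$) & Rac1 ($u_4$) & $u_{24}$\\
$p$WAVE2 ($u_{13}$) & Arp2/3 ($u_{14}$) & $u_{26}$\\
$p$LIMK ($u_{17}$) & $p$Cofilin ($u_{19}$) & $u_{29}$\\
\hline
\end{tabular}
\end{center}
The first reaction alone fits any f-actin data, with the prescribed value of $d_{33}$. For $c\in\mathcal C$, one takes $u_{18}^0$ proportional to $\rho$ and $u_{30}^0(x)=\rho(x)c(x,\psi(x))$. The same network therefore reproduces an expansion or an oscillation as accurately as it reproduces a contraction. Applying the theorem on $[0,2T]$, we see that it can also match the observed data on $[0,T]$ and follow any prescribed forecast afterward. Moreover, no species occurs twice in the table. Hence arbitrary nonnegative data for all nine species in the first column can be fitted simultaneously.

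These fits require the ratio $\max\rho/\min\rho$ to grow like $e^{2(T+1)/\delta}$, and they leave the ranges imposed in \cite{YT}. Whatever support the computation in \cite{YT} gives to the network is therefore conditional on those ranges, which should be regarded as part of the hypothesis.

\section{Conclusion}

We have shown that a connected reversible protein network with one heteromeric binding can fit arbitrary nonnegative data for any of its species, while a network without binding cannot. We have also constructed a closed, detailed balanced network that fits arbitrary continuous data for any fixed diffusivities and rate constants. In both cases, fine spatial structure in the unmeasured initial values encodes the time course of the data. Validation by fitting thus needs quantitative prior information, and in general this must include information on the unmeasured initial values. We have not settled the networks whose only bindings are of the form $2X\rightleftharpoons Y$, or the rate at which the best misfit decreases as the admissible ranges grow.

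\appendix
\section{Proof of the realization of a circuit by a binding network}\label{app}

We prove Proposition \ref{prop} by three successive approximations. We first smooth the rectifiers. We then treat the reactions \eqref{ra}--\eqref{rc} with the auxiliary species held constant. Finally, we use the reactions \eqref{rd} to hold them nearly constant.

\subsection{Smoothing the rectifiers}

For $\lambda,f,g>0$, consider the equations
\begin{equation}\label{equil}
f=y+\lambda y\hat y,\qquad g=\hat y+\lambda y\hat y .
\end{equation}
Eliminating $\hat y$ gives $f=y+\lambda yg/(1+\lambda y)$. Hence there is a unique positive solution $y=\Phi(f,g)$, $\hat y=\Phi(g,f)$, and $\Phi$ is smooth, increasing in its first argument and decreasing in its second. Since $y-\hat y=f-g$,
\[
0\le\Phi(f,g)-(f-g)^+=\min\{y,\hat y\}\le\sqrt{f/\lambda}.
\]
Increase all weights slightly so that they are positive, and replace each rectifier by $\Phi(f_j,g_j)$ with $\lambda$ large. By (F1) and induction on $j$, all signals change by as little as we wish. We fix this smoothed circuit and denote its signals and inputs by $y_j^*$, $f_j^*$ and $g_j^*$. They are positive and continuous on $\bar Q$.

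\subsection{Constant auxiliary species}

For large $L$, let
\[
L_j=L^{2^{n-j}-1},\qquad [Y_j]=L_jy_j,\qquad[\hat Y_j]=L_j\hat y_j .
\]
Then $L_n=1$, and $L_l/L_j\le L_l^2/L_j\le1/L$ for $l>j$. For a rectifier $j$, define $\mu_j=k_jL_j/\lambda$, where $k_j$ is the binding constant in \eqref{rc}. Since $j<n$, this $\mu_j$ tends to infinity with $L$. The gains of the filters remain fixed.

Hold the auxiliary species at positive constant values. By choosing these values, we can assign arbitrary positive values to the first-order binding rates in \eqref{ra} and \eqref{rb}, and to the constant sources that come from dissociation in \eqref{rb} and \eqref{rc}. We make the following choices.
\begin{itemize}
\item In \eqref{ra}, $Y_i$ turns into $Y_j$ at the rate $\mu_ja_{ji}L_j/L_i$ and into $\hat Y_j$ at the rate $\mu_jb_{ji}L_j/L_i$. These rates are $O(1/L)$.
\item The constant sources of $Y_j$ and $\hat Y_j$ total $\mu_jL_ja_{j0}$ and $\mu_jL_jb_{j0}$. This is possible if the common source from \eqref{rc} is small.
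\item The first-order loss rates of each signal species of node $j$ total $\mu_j$. The losses through \eqref{ra} are at most $\mu_*+O(1/L)<\mu_j$, and \eqref{rb} supplies the remainder.
\end{itemize}
With $\hat y_j=0$ for filters, the mass-action equations are now exactly
\begin{subequations}\label{open}
\begin{align}
\partial_ty_j-d_j\Delta y_j&=\mu_j(f_j+e_j-y_j-\lambda y_j\hat y_j),\\
\partial_t\hat y_j-\hat d_j\Delta\hat y_j&=\mu_j(g_j-\hat y_j-\lambda y_j\hat y_j)\qquad\mbox{(rectifiers only)}.
\end{align}
\end{subequations}
Here $\hat d_j$ is the diffusivity of $\hat Y_j$. The term $\mu_je_j$ accounts for the dissociation of later signal species in \eqref{ra}. It is a sum of terms $k^-(L_l/L_j)y_l$ and $k^-(L_l/L_j)\hat y_l$ with $l>j$, where $k^-$ is the corresponding dissociation constant. As initial values we take $y_j^*(\cdot,0)$ for $y_j$, and $\Phi(g_j^*,f_j^*)(\cdot,0)$ for $\hat y_j$.

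The reaction terms are quasi-positive and bounded above by affine functions, so \eqref{open} has a nonnegative bounded solution on $[0,T]$. Let $B$ be the maximum of all its components. Since $\mu_j>\mu_*$, we have $0\le e_j\le B/L$. The maximum principle gives
\[
y_j\le\max\{\|y_j(\cdot,0)\|_\infty,\|f_j\|_\infty+B/L\},\qquad
\hat y_j\le\max\{\|\hat y_j(\cdot,0)\|_\infty,\|g_j\|_\infty\}.
\]
Induction on $j$ yields $B\le C(1+B/L)$ with $C$ independent of $L$. Thus $B\le2C$ for large $L$, and $e_j\to0$ uniformly.

We show by induction on $j$ that $y_j\to y_j^*$ uniformly as $L\to\infty$. The induction hypothesis gives $f_j+e_j\to f_j^*$ and $g_j\to g_j^*$ uniformly. For a filter, the claim follows from (F1). For a rectifier, let $\omega>0$ be small, and choose smooth functions $\bar f$ and $\underline g$ that satisfy the Neumann condition and
\[
f_j^*+\omega\le\bar f\le f_j^*+2\omega,\qquad 0<g_j^*-2\omega\le\underline g\le g_j^*-\omega .
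\]
Insert $(\Phi(\bar f,\underline g),\Phi(\underline g,\bar f))$ for $(y_j,\hat y_j)$ in \eqref{open}. By \eqref{equil}, the left sides minus the right sides are
\[
O(1)+\mu_j(\bar f-f_j-e_j)\qquad\mbox{and}\qquad O(1)+\mu_j(\underline g-g_j),
\]
where the $O(1)$ terms do not depend on $L$. For large $L$, the first expression is positive and the second is negative. The initial values are ordered accordingly, by the monotonicity of $\Phi$. The system is cooperative in $(y_j,-\hat y_j)$, so the comparison principle gives $y_j\le\Phi(\bar f,\underline g)\le\Phi(f_j^*+2\omega,g_j^*-2\omega)$. In the same way, $y_j\ge\Phi(f_j^*-2\omega,g_j^*+2\omega)$ for large $L$. Since $\omega$ is arbitrary, the claim follows.

We now fix $L$ so that $[Y_n]=y_n$ is close to $y_n^*$, and call the resulting solution the \emph{reference solution}.

\subsection{Closing the network}

Consider the full network \eqref{net}, with the signal species starting from their reference values. Let $R$ be the concentration of an auxiliary species and $\bar R$ the constant chosen for it above. Let $k^+$ and $k^-$ be the binding and dissociation constants of its reaction \eqref{rd}. For large $\Lambda$, write $[Z]=\Lambda\zeta/k^+$ and $[X]=\Lambda\xi/k^-$, and start from $(R,\zeta,\xi)=(\bar R,1,\bar R)$. Then
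\begin{equation}\label{buffer}
\begin{split}
\partial_tR-d_R\Delta R&=\Lambda(\xi-R\zeta)+\ell,\\
\partial_t\zeta-d_Z\Delta\zeta&=k^+(\xi-R\zeta),\\
\partial_t\xi-d_X\Delta\xi&=-k^-(\xi-R\zeta),
\end{split}
\end{equation}
where $\ell$ is the contribution of \eqref{ra}--\eqref{rc}.

Let $[0,t_*]\subset[0,T]$ be the largest interval on which all signal species stay within $1/2$ of the reference solution, and all $R$, $\zeta$ and $\xi$ stay within $1/2$ of their initial values. On this interval $\zeta\ge1/2$ and $|\ell|\le C$, where $C$ denotes constants independent of $\Lambda$. Set
\[
E(t)=\sup_{s\le t}\big(\|\zeta(\cdot,s)-1\|_\infty+\|\xi(\cdot,s)-\bar R\|_\infty\big).
\]
The first equation in \eqref{buffer} can be written as
\[
(\partial_t-d_R\Delta+\Lambda\zeta)(R-\bar R)=\Lambda(\xi-\bar R\zeta)+\ell .
\]
The maximum principle gives $|R-\bar R|\le C(E(t)+1/\Lambda)$ up to time $t$, and therefore $|\xi-R\zeta|\le C(E(t)+1/\Lambda)$. The other two equations give
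\[
E(t)\le C\int_0^t\big(E(s)+1/\Lambda\big)\,ds .
\]
By Gronwall's inequality, $E$ and $|R-\bar R|$ are $O(1/\Lambda)$ on $[0,t_*]$.

The signal species thus solve the reference equations with coefficients perturbed by $O(1/\Lambda)$. By Gronwall's inequality again, they differ from the reference solution by $O(1/\Lambda)$. For large $\Lambda$ all deviations are less than $1/4$, so $t_*=T$ by continuity. All initial values are positive and continuous, and that of $Y_n$ is the prescribed one. This proves Proposition \ref{prop}. \qed

\end{document}
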